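# Period and Signal Reconstruction from Three-Sample Trains of Analytic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The trains of $d$ equidistant samples of a periodic signal, taken with a known sampling period $\tau$ and unknown starting times, fill a curve in $\mathbb R^d$. Rupniewski proved that the curve of trains of length $d+1$ determines the period $T>2\tau$ if the trains of length $d$ embed the circle. We remove the embedding assumption within the class of real-analytic signals of period greater than $2\tau$. In this class, any infinite set of three-sample trains determines the curves of trains of all lengths. It determines $T$ exactly when $\tau/T$ is irrational or equals $1/3$, $1/4$ or $1/6$. In the irrational case it also determines the signal up to a time shift. Two samples do not suffice in general, and for smooth signals no fixed length does. For continuous signals whose trains of length $d$ embed the circle, we also find a necessary and sufficient condition for the period to be determined without the extra sample.

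## 1. Introduction

Suppose that a periodic signal is observed only in short bursts of samples, and that nothing is known about the times at which the bursts begin. We ask how long the bursts must be for the period to be identifiable. Throughout, a *signal* is a non-constant continuous periodic function $s\colon\mathbb R\to\mathbb R$, and *the period* $T$ of $s$ is its least positive period. The sampling period $\tau>0$ is fixed and known. The train of length $d$ that starts at time $t$ is

$$\mathbf s_d(t)=[s(t),\,s(t+\tau),\,\dots,\,s(t+(d-1)\tau)]\in\mathbb R^d. \tag{1}$$

This is the delay vector of Packard et al. [2] and Takens [3]. The data are points of the unparametrized curve

$$\mathcal S_d=\{\mathbf s_d(t): t\in\mathbb R\}. \tag{2}$$

For a second signal $z$ we write $\tilde T$, $\mathbf z_d$ and $\mathcal Z_d$. As in [1], we call $\mathbf s_d$ a *covering map* if it is one-to-one on $[0,T)$.

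Rupniewski [1, Theorems 1 and 2] considered signals for which $T>2\tau$ and $\mathbf s_d$ is a covering map. Using rotation numbers, he proved that within this class $\mathcal S_{d+1}$ determines $T$, and that it determines $s$ up to a time shift if $\tau/T$ is irrational. The length required by this result depends on the signal, and it is unbounded even over trigonometric polynomials (Example 1).

We show that, among real-analytic signals of period greater than $2\tau$, any infinite subset of $\mathcal S_3$ determines $\mathcal S_d$ for every $d$ (Theorem 1). No embedding or genericity assumption is made, so the curve may cross or retrace itself. From this we find exactly the ratios $\tau/T$ for which the period is determined in this class (Theorem 2). They include all irrational ratios, for which the signal is determined as well (Theorem 4). We also sharpen the theorem of [1] under its own hypotheses, by characterizing the continuous signals for which $\mathcal S_d$ can replace $\mathcal S_{d+1}$ (Theorem 3).

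Earlier reconstruction results use additional information. Rader [4] works with one long train, and Vandewalle et al. [5] with a known band limit. The methods of [6–8] use the distribution of trains whose starting times are uniformly distributed. For trigonometric polynomials, a related uniqueness theorem for parametrizations of trigonometric curves is due to Hong and Schicho [9]. Takens-type theorems, including the probabilistic one of [10], concern typical signals, whereas Theorems 1 and 2 cover every analytic signal of period greater than $2\tau$.

Section 2 recalls how an analytic curve is resolved into branches. Section 3 studies changes of time that match the trains of two signals. Sections 4 and 5 treat the period and the signal, respectively, and Section 6 concludes.

## 2. Branches of analytic curves

From now on, *analytic* means real-analytic. Let $M$ be $\mathbb R^d$ or a cylinder $\mathbb R^2/\mathbb Z\mathbf v$.

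**Definition.** An analytic germ $\gamma\colon(\mathbb R,0)\to M$ is *primitive* if its holomorphic extension is one-to-one near $0$. A *branch* is a primitive germ taken up to an invertible analytic change of the parameter. Its *centre* is $\gamma(0)$.

We use three classical consequences of the Puiseux parametrization of curve germs; see [11, §6] and [12, §3].

- **(B1)** Every non-constant analytic germ $(\mathbb R,0)\to M$ has the form $\gamma\circ\phi$, where $\gamma$ is primitive, $\phi$ is analytic and $\phi(0)=0$.
- **(B2)** Two primitive germs with the same centre define the same branch if their restrictions to arbitrarily small neighbourhoods of $0$ have a common value other than the centre.
- **(B3)** Near each of its points, the zero set of a non-zero analytic function of two variables is the union of that point and the images of finitely many branches.

These real statements follow from the complex ones. Indeed, if an irreducible complex curve germ is invariant under conjugation, then conjugation lifts to its parametrizing disc, where it is $\zeta\mapsto\bar\zeta$ in a suitable coordinate. A germ that is not invariant has no real points except its centre.

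Let $\mathcal B$ be the set of all branches in $M$. A primitive germ $\gamma$ gives a chart, which assigns to a small $t$ the branch of $\gamma(t+\cdot)$. The transition maps are analytic by the definition of a branch, and $\mathcal B$ is Hausdorff by (B2). Thus $\mathcal B$ is a one-dimensional analytic manifold, although it need not be second countable.

By (B1) and (B2), a non-constant analytic map $\mathbf c\colon\mathbb R\to M$ runs along a unique branch $\hat{\mathbf c}(t)$ at each time $t$. The map $\hat{\mathbf c}\colon\mathbb R\to\mathcal B$ is analytic, since in the chart $\gamma$ it is the function $\phi$ of (B1). For every non-constant analytic $p\colon\mathbb R\to\mathbb R$,

$$\widehat{\mathbf c\circ p}=\hat{\mathbf c}\circ p. \tag{3}$$

**Lemma 1.** *If the images of two non-constant periodic analytic maps $\mathbf c_1,\mathbf c_2\colon\mathbb R\to\mathbb R^d$ have infinitely many common points, then $\hat{\mathbf c}_1$ and $\hat{\mathbf c}_2$ have a common value.*

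*Proof.* By periodicity there are convergent sequences $x_n\to x$ and $y_n\to y$ for which the points $\mathbf c_1(x_n)=\mathbf c_2(y_n)$ are pairwise distinct. By (B2), $\hat{\mathbf c}_1(x)=\hat{\mathbf c}_2(y)$. ∎

Let $\mathbf c$ be non-constant, analytic and $T$-periodic. Cover the compact connected set $\hat{\mathbf c}(\mathbb R)$ by finitely many interval charts that meet it, and let $X$ be their union. A connected, second countable, one-dimensional analytic manifold is analytically diffeomorphic to $\mathbb R$ or $\mathbb R/\mathbb Z$: embed it analytically in a Euclidean space [13] and use arc length. Hence there are analytic maps $e\colon\mathbb R\to X$ and $\phi\colon\mathbb R\to\mathbb R$ with

$$\hat{\mathbf c}=e\circ\phi,\qquad \phi(t+T)=\phi(t)+k. \tag{4}$$

Here either $e$ is a diffeomorphism and $k=0$, or $e$ is the projection onto $X\cong\mathbb R/\mathbb Z$ and $k\in\mathbb Z$.

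**Definition.** The map $\mathbf c$ *winds* if $k\ne0$ in (4).

If $\mathbf c$ winds, then $X=\hat{\mathbf c}(\mathbb R)$ is a circle. Being open and compact, it is a whole connected component of $\mathcal B$.

## 3. Time warps

**Definition.** A *warp* with *drift* $a\neq0$ is an analytic function $p\colon\mathbb R\to\mathbb R$ such that $p(t+1)=p(t)+a$.

A warp maps $\mathbb R$ onto $\mathbb R$, but it need not be monotone. The next lemma is a periodic analytic form of the mountain climbing theorem [14]. Its proof adapts the usual parity argument [15].

**Lemma 2.** *Let $\phi,\psi\colon\mathbb R\to\mathbb R$ be analytic, with $\phi(t+A)=\phi(t)+b$ and $\psi(t+B)=\psi(t)+b$, where $A,B,b\ne0$. Then, for some integer $n\neq0$, there are warps $p,q$ with drifts $nA,nB$ such that $\phi\circ p=\psi\circ q$.*

*Proof.* The function $\Phi(x,y)=\phi(x)-\psi(y)$ is well defined on the cylinder $\mathbb R^2/\mathbb Z(A,B)$. It differs from $b(x/A-y/B)$ by a bounded function, so its zero set $E$ is compact. Let $\hat E\subset\mathcal B$ be the open set of branches on which $\Phi$ vanishes identically.

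By (B3), $E$ is the union of a finite set and finitely many arcs $\gamma_i([-\epsilon_i,\epsilon_i])$, with each interval inside the chart of $\gamma_i$. A branch in $\hat E$ meets one of these arcs in points that accumulate at its centre. By (B2), it is the branch of $\gamma_i(t+\cdot)$ for some $|t|\le\epsilon_i$. So $\hat E$ is compact, and is therefore a finite union of analytic circles.

Choose $x_0$ such that $\phi(x_0)$ is a regular value of $\psi$. Since $\psi$ tends to opposite infinities at the two ends of $\mathbb R$, the equation $\psi(y)=\phi(x_0)$ has an odd number of solutions. Near each of the corresponding points $(x_0,y)$, the set $E$ is a graph over the $x$-axis. Thus $x_0$ is a regular value, with an odd number of preimages, of the map $\hat E\to\mathbb R/A\mathbb Z$ given by the first coordinate of the centre.

On one of the circles this map has odd degree $n$. Parametrize that circle analytically by $\mathbb R/\mathbb Z$, and lift the path of its centres to $\mathbb R^2$. The lifted path is the required pair $(p,q)$. ∎

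Applying Lemma 2 to $p+\tau$ and $p$, we see that for every warp $p$ there are warps $\xi,\eta$ with the same integer drift such that

$$p\circ\xi+\tau=p\circ\eta. \tag{5}$$

Next, we unfold a periodic function into an unbounded one, which plays the role of its phase.

**Lemma 3.** *Let $f\colon\mathbb R\to\mathbb R$ be non-constant, analytic and $T$-periodic. There is an analytic function $u$, with $u(t+T)=u(t)+b$ for some $b>0$, such that:*

*(i) $f$ is a function of $\cos u$;*

*(ii) if $p,q$ are analytic maps of $\mathbb R$ onto $\mathbb R$ and $f\circ p=f\circ q$, then $u\circ q=\pm u\circ p+\mathrm{const}$.*

*Proof.* Call a non-constant analytic function $v$ *admissible* if it satisfies (ii) in place of $u$. Let $\nu(v)$ be the number of zeros of $v'$ in $[0,2T)$, counted with multiplicity. The function $f$ is admissible. If $v$ is admissible, the choice $p(t)=t$, $q(t)=t+T$ gives $v(t+T)=\pm v(t)+\mathrm{const}$. So either $v(t+T)=v(t)+b$ with $b\ne0$, or $v$ is $2T$-periodic.

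In the second case, rescale $v$ affinely so that its range is $[-1,1]$. This changes neither admissibility nor $\nu(v)$. The zeros of $1-v^2\ge0$ have even order, so this function has an analytic square root $v_1$ on $\mathbb R$. Lifting $v+iv_1$ from the unit circle gives an analytic function $w$ with $v=\cos w$.

Let $p,q$ be as in (ii). Both $v\circ p$ and $v\circ q$ have range $[-1,1]$, so $v\circ q=\pm v\circ p$. Therefore

$$\sin(w\circ q-w\circ p)\,\sin(w\circ q+w\circ p)=(v\circ p)^2-(v\circ q)^2=0 .$$

By analyticity one of the two factors vanishes identically, so $w$ is admissible. Moreover, $v'=-w'\sin w$, and $\sin w$ has a zero in $[0,2T)$. Hence $\nu(w)<\nu(v)$.

Start from $f$ and repeat this step. After at least one and at most finitely many steps we reach the first case. The last function, with its sign changed if necessary, is $u$. ∎

The following lemma is the main step. It compares a signal with itself.

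**Lemma 4.** *Let $z$ be an analytic signal, and let $p,q$ be warps with the same drift. If*

$$z(p(t)+j\tau)=z(q(t)+j\tau)\quad\text{for all }t \tag{6}$$

*holds for $j=0,1$, then it holds for all $j\in\mathbb Z$.*

*Proof.* Replacing $t$ by $-t$ if necessary, assume that the drift is positive. Take $u$ from Lemma 3 for $f=z$. Then

$$u(q)=u(p)+c_0,\qquad u(q+\tau)=u(p+\tau)+c_1 \tag{7}$$

for some constants $c_0,c_1$. The minus sign in (ii) is excluded because all four compositions tend to $+\infty$ as $t\to+\infty$.

We first show that $c_0=c_1$. Take $\xi,\eta$ from (5). The function $\delta=q-p$ is periodic, and $\xi$ is onto. So $\delta\circ\xi-\delta\circ\eta$ is non-negative where $\delta\circ\xi$ is largest and non-positive where it is smallest. Hence it vanishes at some $t$. At this $t$ we have both $p(\xi)+\tau=p(\eta)$ and $q(\xi)+\tau=q(\eta)$, and (7) gives $c_1=c_0$.

For $l\in\mathbb R$ put $m(l)=\min\{x:u(x)=l\}$, and let $t_l$ be the least $t$ with $u(p(t))=l$. Clearly $p(t_l)\ge m(l)$. If this inequality were strict, $p$ would take the value $m(l)$ before $t_l$, because $p(t)\to-\infty$ as $t\to-\infty$. So $p(t_l)=m(l)$. By (7), $t_l$ is also the least $t$ with $u(q(t))=l+c_0$, and hence $q(t_l)=m(l+c_0)$. Thus the curve $\Gamma=\{(p(t),q(t)):t\in\mathbb R\}$ contains the uncountable set

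$$\{(m(l),\,m(l+c_0)):l\in\mathbb R\}.$$

Since $c_1=c_0$, the same argument applied to $p+\tau$ and $q+\tau$ shows that $\Gamma+(\tau,\tau)$ contains this set too.

An analytic function on $\mathbb R$ with uncountably many zeros is zero. Consequently, an analytic function on $\mathbb R^2$ vanishes on $\Gamma$ if and only if it vanishes on $\Gamma+(\tau,\tau)$. For the function $z(x+j\tau)-z(y+j\tau)$, this says that (6) holds for $j$ if and only if it holds for $j+1$. ∎

With one more sample, we can compare two different signals and allow arbitrary drifts.

**Lemma 5.** *Let $s,z$ be analytic signals, and let $p,q$ be warps with $\mathbf s_3\circ p=\mathbf z_3\circ q$. Then $s(p+j\tau)=z(q+j\tau)$ for all $j\in\mathbb Z$.*

*Proof.* Take $\xi,\eta$ from (5). The warps $P=q\circ\xi+\tau$ and $Q=q\circ\eta$ have the same drift. For $j=0,1$,

$$z(P+j\tau)=s(p\circ\xi+(j+1)\tau)=s(p\circ\eta+j\tau)=z(Q+j\tau).$$

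By Lemma 4, $z(P+j\tau)=z(Q+j\tau)$ for all $j$. Together with (5), this shows that the functions $D_j=s(p+j\tau)-z(q+j\tau)$ satisfy

$$D_{j+1}\circ\xi=D_j\circ\eta\qquad(j\in\mathbb Z).$$

Since $\xi$ and $\eta$ are onto and $D_0=0$, every $D_j$ is zero. ∎

## 4. Period reconstruction

To use Lemma 5 we must obtain the warps from the data. For this we rule out that $\mathbf s_3$ merely moves back and forth along its image.

**Lemma 6.** *If $s$ is an analytic signal and $2\tau/T\notin\mathbb Z$, then $\mathbf s_3$ winds.*

*Proof.* Suppose that it does not. Then the function $\phi$ given by (4) for $\mathbf s_3$ is $T$-periodic and non-constant. Take $u$ from Lemma 3 for $f=\phi$. Lemma 2, applied to $u$ and $-u$ with $A=T$ and $B=-T$, gives warps $p,q$ with drifts $nT,-nT$ such that $u\circ p=-u\circ q$. By Lemma 3(i), $\phi\circ p=\phi\circ q$, so $\mathbf s_3\circ p=\mathbf s_3\circ q$. Lemma 5 yields

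$$s(p+j\tau)=s(q+j\tau)\qquad(j\in\mathbb Z). \tag{8}$$

If $\tau/T$ is irrational, the multiples of $\tau$ are dense modulo $T$. Then (8) gives $q(t)-p(t)\in T\mathbb Z$ for all $t$. This is impossible, since $q-p$ is continuous and non-constant.

Now let $N\tau\in T\mathbb Z$ for some $N\geq1$. Put $\mathbf c=\mathbf s_N$, and write (4) for this map as $\hat{\mathbf c}=e\circ\theta$ with $\theta(t+T)=\theta(t)+k$. By (8) and (3), $\hat{\mathbf c}\circ p=\hat{\mathbf c}\circ q$. So $\theta\circ p-\theta\circ q$ is integer-valued, hence constant. It increases by $2nk$ when $t$ increases by $1$. Therefore $k=0$, and $I=\theta(\mathbb R)$ is a compact interval.

The cyclic shift of the coordinates of $\mathbb R^N$ induces a homeomorphism $\sigma$ of $\mathcal B$ with $\hat{\mathbf c}(t+\tau)=\sigma(\hat{\mathbf c}(t))$. In particular, $\sigma$ maps $e(I)$ onto itself. There is a continuous map $h\colon I\to I$ such that

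$$\theta(t+\tau)=h(\theta(t)).$$

Indeed, if $e$ is one-to-one on $I$, take $h=(e|_I)^{-1}\circ\sigma\circ e$. Otherwise $e(I)$ is the whole circle $X$. Then take the lift of $\sigma|_X$ that sends $\theta(0)$ to $\theta(\tau)$, and use the uniqueness of path lifting.

Since $\theta$ is $T$-periodic, the iterate $h^N$ is the identity. So $h^2$ is an increasing homeomorphism of $I$ of finite order, and hence is the identity. Thus $2\tau$ is a period of $\theta$, and therefore of $s$. This is a contradiction. ∎

**Theorem 1.** *Let $s,z$ be analytic signals, with $2\tau/T\notin\mathbb Z$. If $\mathcal S_3\cap\mathcal Z_3$ is infinite, then $\mathcal S_d=\mathcal Z_d$ for every $d$. Moreover, there is $t_0$ such that*

$$z(j\tau)=s(t_0+j\tau)\qquad(j\in\mathbb Z). \tag{9}$$

*Proof.* If $2\tau$ were a period of $z$, then $s(t+2\tau)-s(t)$ would have infinitely many zeros in $[0,T]$ and would vanish identically. So Lemma 6 applies to both signals. The sets $\hat{\mathbf s}_3(\mathbb R)$ and $\hat{\mathbf z}_3(\mathbb R)$ are therefore circles and components of $\mathcal B$. By Lemma 1 they coincide.

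Using the same map $e$ for both, write $\hat{\mathbf s}_3=e\circ\phi$ and $\hat{\mathbf z}_3=e\circ\psi$, where

$$\phi(t+T)=\phi(t)+k,\qquad\psi(t+\tilde T)=\psi(t)+\tilde k,$$

and $k,\tilde k$ are non-zero integers. Lemma 2 with $A=\tilde kT$ and $B=k\tilde T$ gives warps $p,q$ with $\phi\circ p=\psi\circ q$. Hence $\mathbf s_3\circ p=\mathbf z_3\circ q$. By Lemma 5, $s(p+j\tau)=z(q+j\tau)$ for all $j$. Both assertions follow, because $p$ and $q$ are onto. ∎

We can now decide when the period is determined.

**Theorem 2.** *Let $s$ be an analytic signal with period $T>2\tau$.*

*(a) Suppose that $\tau/T$ is irrational or belongs to $\{1/3,1/4,1/6\}$. If $z$ is an analytic signal with period $\tilde T>2\tau$ and $\mathcal S_3\cap\mathcal Z_3$ is infinite, then $\tilde T=T$.*

*(b) For any other value of $\tau/T$, there is an analytic signal $z$ with period $\tilde T>2\tau$, $\tilde T\ne T$, such that $\mathcal Z_d=\mathcal S_d$ for every $d$.*

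*Proof.* (a) Put $\alpha=\tau/T$ and $\beta=\tau/\tilde T$. First let $\alpha$ be irrational. The sequence $x_j$ in (9) is then dense in the range of $s$. It takes infinitely many values, so $\beta$ is irrational too. For $\omega\in\mathbb R/\mathbb Z$ consider

$$\mu(\omega)=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}x_j\exp(-2\pi ij\omega).$$

The Fourier series $s(t)=\sum_k a_k\exp(2\pi ikt/T)$ converges absolutely. Averaging term by term shows that $\mu(\omega)\ne0$ exactly when $\omega=k\alpha$ for some $k$ with $a_k\ne0$. These integers $k$ generate $\mathbb Z$, because $T$ is the least period. So the set $\{\mu\neq0\}$ generates the infinite cyclic subgroup $\mathbb Z\alpha$ of $\mathbb R/\mathbb Z$. The same computation for $z$ shows that it generates $\mathbb Z\beta$. Hence $\beta\equiv\pm\alpha\pmod 1$. Both numbers lie in $(0,1/2)$, so they are equal.

Now let $\alpha=k/N$ in lowest terms. Then $N$ is the least positive integer such that the first and last coordinates agree on all of $\mathcal S_{N+1}$. By Theorem 1, $\beta$ is also a reduced fraction with denominator $N$. For $N=3,4,6$ there is only one such fraction in $(0,1/2)$.

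(b) Let $\tau/T=k/N$ in lowest terms, with $N\ge5$ and $N\ne6$. Euler's totient of $N$ is at least $4$, so there is another reduced fraction $\tilde k/N$ in $(0,1/2)$. Put $\tilde T=N\tau/\tilde k$, and choose $m\ge1$ with $m\tilde k\equiv k\pmod N$. Then $m$ is coprime to $N$. Choose an integer $K$ such that all zeros of $s'$ have order less than $2K$, and set

$$r(t)=C\int_0^t\sin^{2K}(\pi Nx/\tilde T)\,dx,\qquad z=s\circ r,$$

where $C>0$ is chosen so that $r(t+\tilde T/N)=r(t)+mT/N$.

The signal $z$ is analytic and $\tilde T$-periodic. Since $\tau=\tilde k\tilde T/N$, we have $r(t+\tau)\equiv r(t)+\tau\pmod T$. So $\mathbf z_d=\mathbf s_d\circ r$, and $\mathcal Z_d=\mathcal S_d$ for all $d$.

The zeros of $z'$ of order at least $2K$ are exactly the multiples of $\tilde T/N$. Hence any period of $z$ has the form $j\tilde T/N$ with $j\in\mathbb Z$. Then $jmT/N$ is a period of $s$, so $N$ divides $j$. Thus $\tilde T$ is the least period of $z$. ∎

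The ambiguity in (b) disappears under the hypotheses of [1]. Suppose that $s,z$ are analytic, their periods exceed $2\tau$, and $\mathbf s_d,\mathbf z_d$ are covering maps for some $d$, however large. If $\mathcal S_3\cap\mathcal Z_3$ is infinite, then Theorem 1 gives $\mathcal S_{d+1}=\mathcal Z_{d+1}$, and [1, Theorem 1] gives $\tilde T=T$.

**Example 1.** Let $\tau<1/2$ be irrational, fix $d$, and put

$$s(t)=\prod_{j=0}^{d}\sin^2\pi(t-j\tau).$$

No two distinct zeros in $[0,1)$ differ by a rational number, so the period is $1$. Since $\mathbf s_d(0)=\mathbf s_d(\tau)=\mathbf 0$, the map $\mathbf s_d$ is not a covering map. The theorem of [1] therefore requires trains of length at least $d+2$, while Theorem 2 requires length three.

We turn to signals that are only continuous, and assume that $\mathbf s_d$ is a covering map. This forces $d\ge2$. The algorithm of [6], restated in [8], finds the period from trains of this same length by comparing their coordinates, but it needs the distribution of the trains. The next theorem says when the curve alone is enough.

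**Definition.** A time $t$ is *flat* if $\mathbf s_{d-1}$ is constant on a neighbourhood of $t$.

**Theorem 3.** *Let $s$ be a signal with period $T>2\tau$ such that $\mathbf s_d$ is a covering map. The following conditions are equivalent.*

*(i) Every signal $z$ with period $\tilde T>2\tau$, for which $\mathbf z_d$ is a covering map and $\mathcal Z_d=\mathcal S_d$, has $\tilde T=T$.*

*(ii) Some progression $t_0+\tau\mathbb Z$ contains no flat time.*

*In particular, (i) holds if $s$ is constant on no interval.*

*Proof.* Let $U$ be the set of flat times. It is open and $T$-periodic, and $U\neq\mathbb R$.

Assume (ii), and let $z$ be as in (i). Both $\mathbf s_d$ and $\mathbf z_d$ induce homeomorphisms of a circle onto $\mathcal S_d$. So $\mathbf z_d=\mathbf s_d\circ\psi$ for a homeomorphism $\psi$ of $\mathbb R$ with $\psi(t+\tilde T)=\psi(t)\pm T$. The increasing homeomorphism $R(x)=\psi(\psi^{-1}(x)+\tau)$ commutes with translation by $T$, and

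$$\lim_{n\to\infty}\frac{R^n(x)}{nT}=\pm\frac{\tau}{\tilde T}. \tag{10}$$

The first $d-1$ coordinates of $\mathbf z_d(t+\tau)$ are the last $d-1$ coordinates of $\mathbf z_d(t)$. Hence $\mathbf s_{d-1}(R(x))=\mathbf s_{d-1}(x+\tau)$. In terms of $h(x)=R(x-\tau)$, this reads

$$\mathbf s_{d-1}\circ h=\mathbf s_{d-1}. \tag{11}$$

A continuous periodic function has a horizontal chord of every length, as one sees by looking at its maximum and minimum. Applied to $h(x)-x$, this classical fact gives a point $x$ with $h(x+\tau)=h(x)+\tau$. Using (11) at $x$ and at $x+\tau$, we get $\mathbf s_d(h(x))=\mathbf s_d(x)$. Thus $h(x)=x+kT$ for some integer $k$.

The increasing homeomorphism $h_0=h-kT$ therefore has a non-empty $T$-periodic set of fixed points. On each complementary interval, its iterates converge pointwise to one endpoint. By (11), $\mathbf s_{d-1}$ is constant on that interval. So $h_0$ fixes every time outside $U$. By (ii), $R^n(t_0)=t_0+n(\tau+kT)$, and (10) gives

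$$\pm\tau/\tilde T=\tau/T+k.$$

Both ratios lie in $(0,1/2)$. Hence the sign is plus, $k=0$ and $\tilde T=T$.

Conversely, suppose that (ii) fails. By compactness of $\mathbb R/T\mathbb Z$, there is $N$ such that for every $x$ one of $x+\tau,\dots,x+N\tau$ lies in $U$. Choose a smooth $T$-periodic function $\chi\ge0$ that is positive exactly on $U$. For small $\epsilon\ge0$, the map $h_\epsilon(x)=x+\epsilon\chi(x)$ is an increasing diffeomorphism which fixes the complement of $U$. It preserves each component of $U$, so it satisfies (11).

Put $R_\epsilon(x)=h_\epsilon(x+\tau)$. The rotation number $\rho(\epsilon)=\lim_n R_\epsilon^n(x)/(nT)$ is continuous in $\epsilon$ [16, Chapter I], and $\rho(0)=\tau/T$. For $\epsilon>0$, the choice of $N$ makes the periodic function $R_\epsilon^N(x)-x-N\tau$ positive everywhere. Hence $\rho(\epsilon)>\tau/T$. We may therefore fix $\epsilon$ for which $\rho(\epsilon)$ is irrational and lies in $(\tau/T,1/2)$. Put $\tilde T=\tau/\rho(\epsilon)$.

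By Denjoy's theorem [16, Chapter I], an orientation-preserving $C^2$ circle diffeomorphism with irrational rotation number is topologically conjugate to the corresponding rotation. So there is an increasing homeomorphism $\psi$ of $\mathbb R$ with

$$\psi(t+\tilde T)=\psi(t)+T,\qquad\psi(t+\tau)=R_\epsilon(\psi(t)).$$

By (11), $s(R_\epsilon(x)+j\tau)=s(x+(j+1)\tau)$ for $0\le j\le d-2$. Repeated use of this gives $s(R_\epsilon^j(x))=s(x+j\tau)$ for $0\le j\le d-1$. For $z=s\circ\psi$ we thus have $\mathbf z_d=\mathbf s_d\circ\psi$. This is a covering map with image $\mathcal S_d$ and period $\tilde T\in(2\tau,T)$. So (i) fails. ∎

Theorem 3 contains the period theorem of [1]: if $\mathbf s_{d-1}$ is a covering map, then so is $\mathbf s_d$, and no time is flat.

## 5. Signal reconstruction

For an irrational ratio $\tau/T$, the preceding proofs identify the signal as well as its period.

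**Theorem 4.** *Let $s,z$ be signals with periods $T,\tilde T>2\tau$, and let $\tau/T$ be irrational. Then $z$ is a time shift of $s$ in each of the following cases:*

*(a) $s$ and $z$ are analytic, and $\mathcal S_3\cap\mathcal Z_3$ is infinite;*

*(b) $\mathbf s_d$ and $\mathbf z_d$ are covering maps, $\mathcal S_d=\mathcal Z_d$, and $\mathbf s_{d-1}$ is constant on no interval.*

*Proof.* (a) Theorem 2 gives $\tilde T=T$. By (9), $z(t)=s(t_0+t)$ on the dense set $\tau\mathbb Z+T\mathbb Z$, and hence everywhere.

(b) In the first part of the proof of Theorem 3 we now have $U=\emptyset$, so $R(x)=x+\tau$. The continuous function $\psi(t)-t$ then has both periods $\tau$ and $T$. It is therefore constant, and $z=s\circ\psi$ is a time shift of $s$. ∎

The number three in Theorems 1, 2(a) and 4(a) cannot be lowered, even if the whole curve is known.

**Example 2.** Let $a,b\in\mathbb C$ satisfy $|a|^2-|b|^2=1$, $b\ne0$ and $0<|\operatorname{Re}a|<1$. Then

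$$L(\zeta)=\frac{a\zeta+b}{\bar b\zeta+\bar a}$$

is an elliptic automorphism of the unit disc. So there is a disc automorphism $C$ with $L(C(\zeta))=C(\exp(\pm2\pi i\alpha)\zeta)$, where $0<\alpha<1/2$ and $\cos\pi\alpha=|\operatorname{Re}a|$. With the same sign, put

$$T=\tau/\alpha,\qquad w(t)=C(\exp(\pm2\pi it/T)),\qquad s(t)=\operatorname{Re}\bigl(w(t)^2\bigr).$$

The signal $s$ is analytic. Since $w(t+\tau)=L(w(t))$,

$$\mathcal S_2=\bigl\{[\operatorname{Re}(\zeta^2),\ \operatorname{Re}(L(\zeta)^2)]:|\zeta|=1\bigr\}. \tag{12}$$

The signal attains its maximum exactly twice in $[0,T)$, so its period is $T$ or $T/2$. Suppose that it is $T/2$. Then the Möbius map $\zeta\mapsto C(-C^{-1}(\zeta))$ preserves $\operatorname{Re}(\zeta^2)$ on the unit circle and has no fixed point there. It swaps $1$ with $-1$ and $i$ with $-i$, so it equals $\zeta\mapsto-\zeta$. This gives $C(0)=0$ and $L(0)=0$, contrary to $b\neq0$. Hence the period is $T$.

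Replacing $(a,b)$ by $(ia,ib)$ replaces $L$ by $-L$ and leaves (12) unchanged. Take $a=\frac45+\frac23i$ and $b=\frac{\sqrt{19}}{15}$. We obtain two analytic signals with the same curve of two-sample trains and with periods

$$\frac{\pi\tau}{\arccos(4/5)}\approx4.88\,\tau\qquad\text{and}\qquad\frac{\pi\tau}{\arccos(2/3)}\approx3.74\,\tau .$$

Both are incommensurable with $\tau$, because the only rational cosines of rational multiples of $\pi$ are $0$, $\pm\frac12$ and $\pm1$ [17].

Nor can analyticity be replaced by smoothness, whatever the length of the trains.

**Example 3.** Fix $d\ge2$. Let $g$ be a smooth function with range $[0,1]$ and support in $(0,\tau)$. For $T>d\tau$ put $s(t)=\sum_{k\in\mathbb Z}g(t-kT)$. At most one sample in a train of length $d$ is non-zero. So $\mathcal S_d$ is the union of the segments from the origin to the $d$ standard basis vectors, for every such $T$.

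## 6. Conclusion

Within the class of analytic signals of period greater than $2\tau$, infinitely many distinct trains of three samples determine the curves of trains of every length (Theorem 1). They determine the period exactly when $\tau/T$ is irrational or equals $1/3$, $1/4$ or $1/6$, and for the other ratios longer trains do not help (Theorem 2). In the irrational case they determine the signal up to a time shift (Theorem 4). Two samples do not suffice in general. For continuous signals satisfying the assumptions of [1], the extra sample used there is needed only when every progression with step $\tau$ contains a flat time (Theorem 3).

These are uniqueness statements for exact data. We have not addressed the stability of reconstruction from finitely many noisy trains.
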